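# Compositions of Codifferentiable Mappings and Vector Optimality: Short Proofs and Counterexamples

Claude

*Autonomous unpublished manuscript*

A single subadditivity inequality is used to prove Zaffaroni's chain rule for codifferentiable mappings between order complete Banach lattices. The outer mapping is Hadamard codifferentiable with an order bounded codifferential. The inner one is also assumed directionally differentiable, which is automatic under the Dini property. Hausdorff continuity of codifferentials is shown to be preserved if the order bound varies continuously and the final ordering cone has an interior point; without an interior point, continuous generating families are obtained. Examples show that none of the three added assumptions can be omitted. The multiplier rule for properly minimal points is also reproved, for a constraint cone with nonempty interior.

**Keywords:** codifferentiable mappings, sublinear operators, chain rule, vector optimization, optimality conditions.

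**AMS subject classification:** Primary 49J52; secondary: 46B42, 90C48.

## 1 Introduction

A mapping is codifferentiable when its increment agrees, to first order, with a difference of convex mappings that need not be homogeneous. The scalar notion is due to Dem'yanov (see [3]), and Zaffaroni [9] carried it over to Banach lattices. We take as the main result of [9] its Theorem 2.4, on compositions. We also treat its first optimality condition, Theorem 3.2.

The core of the chain rule is to write a composition of differences of sublinear operators as another such difference. In [9] this is Lemma 2.3, which is stated without proof and goes back to Dem'yanov and Rubinov [2]; see also [1, §3.3]. There the two new operators are assembled from families of auxiliary sublinear operators, indexed by the subdifferentials of the outer mapping.

We write the two operators in closed form and check subadditivity directly. The check uses no suprema, subdifferentials or order completeness. The operators themselves are those of [2], for symmetric order bounds. The device of adding a convex correction goes back to Hartman [5], and our formula is an order analogue of the control function of Veselý and Zajíček [8, Proposition 1.3].

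Theorem 2.4 of [9] is false as printed, so we prove a corrected statement. It differs from the printed one in three ways.

1. The inner mapping is assumed directionally differentiable. In [9] this is regarded as a consequence of codifferentiability. It is one under the Dini property, but not in $\ell_\infty$.
2. For the continuity assertion, which the proof in [9] does not address, an order bound is required at nearby points too, and it must vary continuously.
3. Continuity of the full subdifferentials is obtained when the final ordering cone has an interior point. In general we obtain continuity of generating families, which is the notion used by Dolgopolik [4, Definitions 2.2 and 3.5].

We do not decide whether the full subdifferentials can be made continuous in particular lattices, such as $L_p$, whose cone has empty interior.

Section 2 contains the chain rule, followed by one counterexample for each of the three points. The proofs do not depend on these examples. Section 3 is devoted to the multiplier rule.

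We now fix notation. $X$ is a Banach space, and $Y$, $Z$ are order complete Banach lattices with positive cones $K$, $S$. Products carry the sum norm, and $\operatorname{haus}$ is the Hausdorff distance in the operator norm. We write $S^+$ for the positive functionals on $Z$, and $K^{+i}$ for the continuous functionals that are strictly positive on $K\setminus\{0\}$. Positive operators between Banach lattices are continuous.

For a positively homogeneous $P$ put $\|P\|=\sup_{\|u\|\le1}\|P(u)\|$. If $P$ is continuous and sublinear, with values in an order complete Banach lattice, $\partial P$ is the set of linear operators $A\le P$. From $-P(u'-u)\le P(u)-P(u')\le P(u-u')$ we see that $P$ is $2\|P\|$-Lipschitz. Likewise $\|A\|\le2\|P\|$ for $A\in\partial P$. For such operators we use two standard consequences of the Hahn–Banach–Kantorovich theorem [7]:
$$P(u)=\max_{A\in\partial P}Au,\qquad \partial(P+Q)=\partial P+\partial Q.\tag{1}$$
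If $P$ and $P'$ are the pointwise maxima of families $\mathcal A$ and $\mathcal A'$ of linear operators, then
$$\|P-P'\|\le 2\operatorname{haus}(\mathcal A,\mathcal A').\tag{2}$$
Indeed, if $P(u)=Au$ with $A\in\mathcal A$, then $P(u)-P'(u)\le(A-A')u$ for every $A'\in\mathcal A'$. This bounds the positive part of $P(u)-P'(u)$, and the negative part is symmetric.

## 2 Codifferentiable Mappings

**Definition 2.1** ([9]). *A mapping $f:X\to Y$ is* codifferentiable *at $x$ if there are continuous sublinear $F_1,F_2:X\times\mathbb R\to Y$ such that, with $F=F_1-F_2$,*
$$f(x+v)-f(x)=F(v,1)+o(v),\qquad \lim_{t\downarrow0}t^{-1}o(tv)=0\quad(v\in X).$$
*The pair $Df(x)=(\underline df(x),\overline df(x))=(\partial F_1,-\partial F_2)$ is a* codifferential. *We say that $f$ is* Hadamard codifferentiable *if $t^{-1}o(tw)\to0$ as $t\downarrow0$ and $w\to v$, for every $v$. It is* continuously codifferentiable *at $x$ if codifferentials can be chosen near $x$ so that $Df(\cdot)$ is Hausdorff continuous at $x$.*

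All limits are in norm. Taking $v=0$ gives $F(0,1)=0$.

Let $g:Y\to Z$ be codifferentiable at $y$, with operators $G_1,G_2$ and $G=G_1-G_2$. We call a positive operator $T:Y\to Z$ a *bound* for $Dg(y)$ if
$$G_i(\pm k,0)\le Tk\qquad(k\in K,\ i=1,2).\tag{3}$$
The hypothesis of [9] is that $\partial G_1$ and $\partial G_2$ lie in an order interval $[\Lambda_1,\Lambda_2]$ of regular operators, that is, of differences of positive operators. This provides a bound: take a positive operator above both $\Lambda_2$ and $-\Lambda_1$, restrict it to $Y$, and use (1).

**Lemma 2.2.** *Let $F_1,F_2,G_1,G_2$ be sublinear and let $T$ satisfy (3). Then the operators*
$$H_i(v,r)=G_i\big(F(v,r),r\big)+T(F_1+F_2)(v,r),\qquad i=1,2,\tag{4}$$
*are sublinear.*

**Proof.** Positive homogeneity is clear. For $u=(v,r)$ and $u'=(v',r')$ put $k_j=F_j(u)+F_j(u')-F_j(u+u')\in K$. Then
$$\big(F(u+u'),r+r'\big)=(F(u),r)+(F(u'),r')+(-k_1,0)+(k_2,0).$$
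Subadditivity of $G_i$ and (3) give
$$G_i\big(F(u+u'),r+r'\big)\le G_i(F(u),r)+G_i(F(u'),r')+T(k_1+k_2).$$
Adding $T(F_1+F_2)(u+u')$ to both sides yields $H_i(u+u')\le H_i(u)+H_i(u')$. $\square$

**Theorem 2.3.** *Let $y=f(x)$ and $h=g\circ f$.*

(a) *Let $f$ be codifferentiable and directionally differentiable at $x$. Let $g$ be Hadamard codifferentiable at $y$, and let $Dg(y)$ have a bound $T$. Then $h$ is codifferentiable at $x$, with $Dh(x)=(\partial H_1,-\partial H_2)$ given by (4).*

(b) *Let $f$ be continuously codifferentiable at $x$ and directionally differentiable near $x$. Let $g$ be continuously codifferentiable at $y$, and let the chosen codifferentials $Dg(y')$ have bounds $T_{y'}$ with $\|T_{y'}-T_y\|\to0$ as $y'\to y$ (for instance, a common bound). Then $h$ is codifferentiable near $x$, and $H_1,H_2$ are pointwise maxima of families of linear operators that are Hausdorff continuous at $x$. If moreover $\operatorname{int}S\ne\emptyset$, then $h$ is continuously codifferentiable at $x$.*

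**Proof.** (a) Fix $v$ and write $f(x+tv)-f(x)=tw_t$. Then $w_t$ converges as $t\downarrow0$, and $tw_t=F(tv,1)+o(t)$. By the Hadamard condition, and then the Lipschitz continuity of $G$,
$$h(x+tv)-h(x)=G(tw_t,1)+o(t)=G\big(F(tv,1),1\big)+o(t)=(H_1-H_2)(tv,1)+o(t).$$
The $H_i$ are continuous, and they are sublinear by Lemma 2.2.

(b) By (2), the norms $\|F_j\|$ are bounded by some $L$ at all points $x'$ of a ball around $x$. Since $F(0,1)=0$, at these points
$$\limsup_{t\downarrow0}t^{-1}\|f(x'+tv)-f(x')\|\le4L\|v\|\qquad(v\in X).$$
So $f$ is continuous along segments and, by the mean value inequality, Lipschitz on the ball. Likewise $g$ is Lipschitz near $y$. Its remainders are then Lipschitz near $0$, so they satisfy the Hadamard condition. Thus (a) applies at every point near $x$.

As in [2], consider the operators
$$(v,r)\mapsto(T+C)A(v,r)+(T-C)B(v,r)+rc,\qquad A\in\partial F_1,\ B\in\partial F_2,\ (C,c)\in\partial G_i.$$
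By (3), $T\pm C\ge0$. Maximizing first over $A,B$ and then over $(C,c)$ therefore gives $H_i$. The displayed operator is a polynomial in $(T,A,B,C,c)$, hence a Lipschitz function of these data on bounded sets. Since $f$ is continuous at $x$, the family is Hausdorff continuous at $x$.

Let $H_i'$ be the operator (4) at $x'$. By (2), $\varepsilon=\|H_i'-H_i\|\to0$ as $x'\to x$. If $\operatorname{int}S\neq\emptyset$, choose $e\in S$ with $z\le\|z\|e$ for all $z\in Z$. Then $H_i'\le H_i+\varepsilon\|\cdot\|e$. By (1), every element of $\partial H_i'$ lies within $\varepsilon\|e\|$ of $\partial H_i$. The same holds with the roles exchanged. $\square$

**Remark 2.4.** Suppose that $Y$ has the *Dini property*: monotone order bounded sequences converge in norm. This holds in finite dimensions and in $L_p$, $1\le p<\infty$. Then every codifferentiable $f$ is directionally differentiable, because $t^{-1}\big(F_j(tv,1)-F_j(0,1)\big)$ decreases as $t\downarrow0$ and is bounded below by $-F_j(-v,0)$. For such $Y$, part (a) is the pointwise assertion of [9, Theorem 2.4] with no added assumption.

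The rest of this section shows that the added assumptions cannot be dropped. For a continuous sublinear $P$ put $P[\xi](w,r)=P(w+r\xi)-rP(\xi)$. This is sublinear, $P[\xi](w,1)=P(\xi+w)-P(\xi)$, and
$$\partial P[\xi]=\{(A,\,A\xi-P(\xi)):A\in\partial P\}.\tag{5}$$
So differences of continuous sublinear operators are continuously codifferentiable. We also put $a_n=4^{-n}$ and
$$\tau_n(s,\rho)=|s-a_n\rho|+|s-3a_n\rho|-2|s-2a_n\rho|.$$
The functions $\tau_n(\cdot,1)$ are tents with slopes $\pm2$ and disjoint supports $[a_n,3a_n]$.

**Example 2.5** (directional differentiability). The mapping $f:\mathbb R\to\ell_\infty$, $f(s)=(\tau_n(s,1))_n$, is codifferentiable at $0$ with $F=(\tau_n)_n$. Let $g(w)=\|w\|$ at the points $f(2a_n)=2a_ne_n$, and $g(w)=0$ elsewhere.

Then $g$ is Hadamard codifferentiable at $0$ with zero codifferential. For the direction $0$, use $0\le g(tw)/t\le\|w\|$. For other directions, note that multiples of $e_n$ with $n\to\infty$ have no nonzero limit.

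However, $h(s)=s$ at the points $2a_n$, and $h(s)=0$ elsewhere. So $h$ has no right derivative at $0$, and by Remark 2.4 it is not codifferentiable there.

**Example 2.6** (a bound at $y$ only). Define $f:\mathbb R^3\to\ell_2\times\mathbb R$ and $g:\ell_2\times\mathbb R\to\mathbb R$ by
$$f(s,\rho,t)=\big((\tau_n(s,\rho)/n)_n,\ t\big),\qquad g(w,t)=t\|w\|.$$
By (5), $f$ is continuously codifferentiable. With $N=\|\cdot\|$, a codifferential of $g$ at $(w,t)$ is given by
$$G_1(w',t',r)=t^+N[w](w',r)+t'\|w\|,\qquad G_2(w',t',r)=t^-N[w](w',r).$$
The remainder is at most $|t'|\|w'\|$ in modulus. This codifferential is Hausdorff continuous and vanishes at the origin.

At $(0,0,t)$ with $t>0$, the derivative of $h$ in the direction $(s,1,0)$ is $t\sum_n\tau_n(s,1)/n$. If $h$ were codifferentiable there, this would be a difference of two finite convex functions of $s\in\mathbb R$. But its slope has variation $t\sum_n8/n=\infty$ on $[0,1]$ (a similar argument appears in [8, Example 4.3]). So $h$ is not continuously codifferentiable at the origin.

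**Example 2.7** (empty interior). Here $Y$ and $Z$ have the Dini property, $f$ is continuously codifferentiable, and $g$ is linear and positive. Yet no choice of codifferentials of $h$ is Hausdorff continuous at $0$.

*The blocks.* Let $i,j$ run over the integers modulo $n$. Let $X_n$ be the space of pairs $(p,q)\in\mathbb R^n\times\mathbb R^n$ with the $\ell_1$ norm. Let $Y_n=\mathbb R^n$ and $Z_n=\mathbb R^{n\times n}$, with norms $\frac1n\sum_j|y_j|$ and $\frac1n\sum_j\max_i|z_{ij}|$. Put $(J_ny)_{ij}=y_j$ and
$$Q_n(p,q)_j=\max_i\max\{p_i,q_i\},\qquad P_n(p,q)_j=\max\Big\{Q_n(p,q)_j,\ \max_i(p_i+q_{i+j})\Big\}.$$
These three mappings have norm at most $1$. We claim that
$$\operatorname{haus}(\partial P_n,\partial Q_n)\le n^{-1/2}.\tag{6}$$

Clearly $\partial Q_n\subset\partial P_n$. Row $j$ of an operator $A\in\partial P_n$ is a convex combination of coordinates and of sums $p_i+q_{i+j}$. Regard each sum as an edge of the complete bipartite graph on the $2n$ coordinates, weighted by its coefficient divided by $n$. Each edge belongs to one row only, so it has weight at most $1/n$. The total weight is at most $1$.

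Call a vertex heavy if its edges weigh more than $n^{-1/2}$ in total. Each side has at most $\sqrt n$ heavy vertices. Drop one term from each sum, a non-heavy one whenever possible. This gives $B\in\partial Q_n$. The column of $A-B$ at a vertex has norm equal to the total weight of the edges from which that vertex was dropped. This is at most $n^{-1/2}$ for a non-heavy vertex, and at most $\sqrt n/n$ for a heavy one. Since the domain is $\ell_1$, (6) follows.

*The mappings.* Let $\Gamma$ be uncountable. Let $X_0,Y,Z$ be the $\ell_1$-sums of the spaces $X_n,Y_n,Z_n$ over all pairs $(\gamma,n)$ with $\gamma\in\Gamma$ and $n\ge1$. Put $X=\mathbb R\times X_0$ and $\chi_n(t)=\sin^2(n^{1/4}t)$. Let $g$, $Q$ and $P^t$ act on the block $(\gamma,n)$ as $J_n$, $Q_n$ and $(1-\chi_n(t))Q_n+\chi_n(t)P_n$. Define $f(t,\xi)=P^t(\xi)-Q(\xi)$.

We have $|\chi_n'|\le n^{1/4}$ and $|\chi_n''|\le2n^{1/2}$, while $\|P_n-Q_n\|\le2n^{-1/2}$ by (2) and (6). Hence the partial derivative $\dot f=\partial f/\partial t$ exists. It is jointly continuous, since the blocks with $n>m$ contribute at most $2m^{-1/4}\|\xi\|$ to it. So a codifferential at $(t,\xi)$ is given by
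$$F_1(t',w,r)=t'\dot f(t,\xi)+P^t[\xi](w,r),\qquad F_2(t',w,r)=Q[\xi](w,r).$$
Operators in $\partial P^t$ act blockwise, with blocks in $(1-\chi_n(t))\partial Q_n+\chi_n(t)\partial P_n$. Thus (6) gives $\operatorname{haus}(\partial P^t,\partial P^s)\le|t-s|$. By (5), $Df$ is Hausdorff continuous.

*The obstruction.* Put $t_0=0$ and $t_n=\frac\pi2n^{-1/4}$. Suppose that $H_1^n,H_2^n$ give a codifferential of $h$ at $(t_n,0)$, for $n=0$ and for all large $n$. The countably many vectors $H_l^n(0,\pm1)$ have countable supports, so for some $\gamma$ they vanish on all blocks $(\gamma,\cdot)$. On these blocks $H_l^n(u,r)=H_l^n(u,0)$, by subadditivity. Since $h(t_n,\cdot)$ is positively homogeneous, on these blocks we get
$$(H_1^n-H_2^n)\big((0,\xi),0\big)=h(t_n,\xi).\tag{7}$$

Fix a large $n$. Let $u_{ij}\in X\times\mathbb R$ equal $(e_i,e_{i+j})$ in the block $(\gamma,n)$ and zero elsewhere. For $R:X\times\mathbb R\to Z$ put
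$$\sigma(R)=n^{-2}\sum_{i,j}R(u_{ij})_{ij},$$
the entries being read in the block $(\gamma,n)$. For linear $A$, split $u_{ij}$ into its two unit vectors and sum over $j$ with the unit vector fixed. This gives $|\sigma(A)|\le2\|A\|$. For continuous sublinear $R$ we have $\sigma(R)=\max_{A\in\partial R}\sigma(A)$, because the rows of $A$ can be chosen independently. Hence $|\sigma(R)-\sigma(R')|\le2\operatorname{haus}(\partial R,\partial R')$ for continuous sublinear $R,R'$.

Now $\chi_n(t_n)=1$ and $(P_n-Q_n)(e_i,e_{i+j})_j=1$, while $h(0,\cdot)=0$. By (7), $\sigma(H_1^n-H_2^n)=1$ and $\sigma(H_1^0-H_2^0)=0$. Therefore
$$\operatorname{haus}(\partial H_1^n,\partial H_1^0)+\operatorname{haus}(\partial H_2^n,\partial H_2^0)\ge\tfrac12$$
for all large $n$, although $t_n\to0$.

## 3 Optimality Conditions

Now let $f:X\to Y$ and $g:X\to Z$, and consider the problem
$$(P)\qquad K\text{-minimize } f(x)\quad\text{subject to}\quad g(x)\in-S.$$

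**Definition 3.1.** *A feasible point $a$ is* properly minimal *if there is a convex cone $K'\ne Y$ with $K\setminus\{0\}\subset\operatorname{int}K'$ such that no feasible $x$ satisfies $f(x)-f(a)\in-K'\setminus\{0\}$.*

The condition $K'\neq Y$ is tacit in [9]. So is the requirement below that the multipliers are not both zero, without which the conclusion is trivial.

The proof in [9] separates convex majorants of $f$ and $g$, in the spirit of [6]. We keep the separation but apply it to a cone built on the whole of $X\times\mathbb R$. The complementarity condition and the inclusion then come from the same inequality. For positive $\theta$ and $\lambda$ we take $\underline d(\theta f)(a)=\partial(\theta F_1)$ and $\underline d(\lambda g)(a)=\partial(\lambda G_1)$.

**Theorem 3.2.** *Let $a$ be properly minimal for $(P)$, let $\operatorname{int}S\ne\emptyset$, and let $f$ and $g$ be codifferentiable at $a$. Let $(M,m)\in\overline df(a)$ and $(D,d)\in\overline dg(a)$ have the least possible second components. Then there are $\theta\in K^{+i}\cup\{0\}$ and $\lambda\in S^+$, not both zero, such that $\lambda g(a)=0$ and*
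$$(0,0)\in\underline d(\theta f)(a)+\theta(M,m)+\underline d(\lambda g)(a)+\lambda(D,d).$$

**Proof.** Put $P(v,r)=F_1(v,r)+Mv+rm$ and $Q(v,r)=G_1(v,r)+Dv+rd$. These are sublinear majorants of $F$ and $G$. By (1), $m=-F_2(0,1)$, so $P(0,1)=0$. Likewise $Q(0,1)=0$.

Fix $v\in X$ and $r,s\in\mathbb R$. For small $t>0$, the identity $(tv,1)=t(v,r)+(1-tr)(0,1)$ gives
$$\begin{aligned}f(a+tv)-f(a)&\le tP(v,r)+o(t),\\ g(a+tv)&\le(1-ts)g(a)+t\big(Q(v,r)+sg(a)\big)+o(t).\end{aligned}$$
Suppose that $P(v,r)\in-\operatorname{int}K'$ and $Q(v,r)+sg(a)\in-\operatorname{int}S$. Then for small $t$ the point $a+tv$ is feasible and $f(a+tv)-f(a)\in-\operatorname{int}K'$. This contradicts proper minimality, since $0\notin\operatorname{int}K'$. Hence the convex cone
$$\big\{(P(u),\,Q(u)+sg(a)):u\in X\times\mathbb R,\ s\in\mathbb R\big\}+K\times S$$
misses the open convex cone $-(\operatorname{int}K'\times\operatorname{int}S)$.

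Separating the two gives $(\theta,\lambda)\ne0$ with $\lambda\in S^+$, $\theta\ge0$ on $\operatorname{int}K'$, and
$$\theta P(u)+\lambda Q(u)+s\lambda g(a)\ge0\qquad\text{for all }u,s.$$
If $\theta\neq0$, it is strictly positive on the open set $\operatorname{int}K'$, so $\theta\in K^{+i}$. Since $s$ is arbitrary, $\lambda g(a)=0$. What remains says that $0\in\partial(\theta P+\lambda Q)$, and the sum rule in (1) turns this into the stated inclusion. $\square$
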